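# Optimal lower bounds on the network Gromov-Wasserstein distance from local distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The third lower bound (TLB) on the Gromov-Wasserstein distance of order $p$ between directed networks is computed from the outgoing and incoming weight distributions of the nodes. We determine how much larger a bound computed from the same data can be. Among bounds that satisfy the triangle inequality, we find the optimal one for $p=1$. It is a linear program on finite networks, exceeds the TLB by a factor of up to $2$, and equals it on symmetric networks. For $p>1$ and weights in $[0,1]$, the largest possible value is of order $\mathrm{TLB}^{1/p}$, and an explicit invariant attains this order. Without the triangle inequality, and for $p<\infty$, the answer depends on the number of distinct weights. With two weights, the TLB is optimal up to a factor $3^{1/p}$. With three, we construct pairs of $N$-node networks whose TLB is $O(N^{-2/p})$, although their local distributions force a distance bounded below by an absolute constant.

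## 1. Introduction

### 1.1. Motivation and related literature

Large collections of networks are often compared through summaries that can be computed once and stored. When the summaries give a lower bound on the distance between two networks, they can certify that the networks are far apart without aligning them. One would then like the certificate to use all of the information that has been stored.

Chowdhury and Mémoli [CM19] developed such summaries for the Gromov-Wasserstein (GW) distance between directed networks, extending work on metric measure (mm) spaces [Mém07, Mém11]. Their strongest invariant records the distribution of the weights leaving each node. Comparing these *local distributions* by optimal transport gives the third lower bound (TLB). A directed network has a second such invariant, made from the weights entering each node, and the experiments of [CM19] use the maximum of the two resulting bounds. The size, eccentricity, global distribution and sublevel size invariants of that paper are all functions of the local distributions. We ask for the best lower bound that these data can give.

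The closest earlier result concerns the global distribution of weights. Bauer, Mémoli, Needham and Nishino [BMNN26] showed that, for $p<\infty$, the map sending a network to this distribution is a submetry. Hence the second lower bound is optimal for its invariant. Other work extends the TLB to general weights [BMNN24], or builds bounds from richer data, such as Weisfeiler-Lehman refinements [CLMWW22], sampled distance matrices [XW26] and joint distances to several points [HKW26]. We know of no earlier result on the optimality of the TLB for its own invariant.

It is well known that different spaces can have the same local distributions [Mém11, Example 5.6], [MN22]. On such a pair every bound computed from local distributions vanishes, so these examples do not bear on our question. We are interested in information that the invariant keeps and the TLB discards.

With finitely many weights, recovering a network from its local distributions is a problem of discrete tomography. A two-colored grid that is determined by its row and column counts is stable under small errors in those counts [vD08], whereas lattice sets seen from three or more directions are not [AGT01]. Reconstructing a three-colored grid from its rows and columns is NP-hard [DGM09], and closely related polytopes encode arbitrary linear programs [DO06]. We need an example of a more quantitative kind. A bounded change in the counts must force a change in a constant fraction of all entries, under every alignment of the nodes.

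### 1.2. Contributions

Write $\mathrm{TLB}_p$ for the maximum of the outgoing and incoming bounds. Let $E_p$ be the largest lower bound on $2d_{\mathcal N,p}$ that is valid for all networks and depends only on local distributions. Let $Q_p$ be the largest such bound that is also a pseudometric. Thus $Q_p$ is the limit of what Lipschitz-stable invariants built from local distributions can achieve.

We compute $Q_1$ exactly (Theorem 5). It is obtained by taking the maximum of the outgoing and incoming discrepancies separately at each weight threshold. It lies between $\mathrm{TLB}_1$ and $2\,\mathrm{TLB}_1$, and both ends occur. On symmetric networks, $Q_1=\mathrm{TLB}_1$.

For $p>1$, including the exponent $p=2$ used in the experiments of [CM19], the TLB is not optimal up to any constant factor. Among networks with weights in $[0,1]$ and $\mathrm{TLB}_p\le\varepsilon\le1$, the supremum of $Q_p$ lies between $\varepsilon^{1/p}/16$ and $9\varepsilon^{1/p}$ (Theorem 8). The lower estimate comes from a real-valued invariant with a closed formula.

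Finally, we study $E_p$ for $p<\infty$ (Theorem 11). If only two weights occur, then $E_p\le3^{1/p}\,\mathrm{TLB}_p$. With three weights, $E_p$ can stay above an absolute constant while $\mathrm{TLB}_p\to0$. The construction also gives, for all large $N$, two $N$-point metric spaces at GW distance bounded away from zero whose distance histograms differ at only nine points, in one distance each. Each of the two spaces is determined by its histograms (Corollary 15).

### 1.3. Organization of the paper

In §2 we define $E_p$ and $Q_p$ and develop a method for bounding them from above. Section 3 treats $Q_p$, and §4 treats $E_p$. Some remaining questions appear in §5.

### 1.4. Notation and basic terminology

As in [CM19], a *network* $(X,\omega_X,\mu_X)$ consists of a Polish space, a bounded Borel function $\omega_X:X^2\to\mathbb R$, and a fully supported Borel probability measure. When a construction produces a measure without full support, we restrict to its support. The collection of networks is $\mathcal N$, and $\mathscr C(\mu_X,\mu_Y)$ is the set of couplings. For $p\in[1,\infty]$,
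$$2d_{\mathcal N,p}(X,Y):=\inf_{\pi\in\mathscr C(\mu_X,\mu_Y)}\operatorname{dis}_p(\pi),\qquad \operatorname{dis}_p(\pi):=\|\omega_X-\omega_Y\|_{L^p(\pi\otimes\pi)}.$$

For a signed measure $\rho$ on $\mathbb R$, put $F_\rho(t):=\rho((-\infty,t])$. If $\rho\in\operatorname{Prob}(\mathbb R)$ has bounded support, its quantile function is $q_\rho(s):=\inf\{t:F_\rho(t)\ge s\}$, for $s\in(0,1]$. We use the gluing lemma for couplings, the joint convexity of $W_p^p$, and the formulas
$$W_p(\rho,\rho')=\|q_\rho-q_{\rho'}\|_{L^p(0,1)},\qquad W_1(\rho,\rho')=\int_{\mathbb R}|F_{\rho-\rho'}(t)|\,dt;$$
see [Vil03]. Superscripts $\pm$ denote positive and negative parts.

## 2. The structure of local lower bounds

### 2.1. Local distributions and optimal bounds

The *local distributions* of a node $x\in X$ are
$$\lambda_X^{\rm out}(x):=\omega_X(x,\cdot)_*\mu_X,\qquad \lambda_X^{\rm in}(x):=\omega_X(\cdot,x)_*\mu_X.$$
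Let $\Lambda^{\rm out}(X)$ and $\Lambda^{\rm in}(X)$ be their laws under $\mu_X$. We write $X\sim X'$ when both laws agree. Equivalently, there is a coupling under which the outgoing local distributions agree almost surely, and another under which the incoming ones do.

The outgoing third lower bound is
$$\mathrm{TLB}_p^{\rm out}(X,Y):=\inf_{\pi\in\mathscr C(\mu_X,\mu_Y)}\big\|W_p(\lambda_X^{\rm out}(x),\lambda_Y^{\rm out}(y))\big\|_{L^p(\pi)}.\tag{TLB}$$
The incoming bound is defined in the same way, and $\mathrm{TLB}_p$ is the larger of the two. It is a pseudometric, and $\mathrm{TLB}_p\le2d_{\mathcal N,p}$ [CM19, §3.1].

**Definition 1.** A *local lower bound* of order $p$ is a function $L:\mathcal N\times\mathcal N\to[0,\infty)$ such that $L\le2d_{\mathcal N,p}$, and $L(X,Y)=L(X',Y')$ whenever $X\sim X'$ and $Y\sim Y'$. It is *stable* if it is also a pseudometric.

The largest local lower bound is
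$$E_p(X,Y):=\inf\{2d_{\mathcal N,p}(X',Y'):X'\sim X,\ Y'\sim Y\}.$$
The pointwise supremum $Q_p$ of all stable local lower bounds is again stable. It is the quotient pseudometric of $2d_{\mathcal N,p}$ by $\sim$, in the sense of [BBI01, §3.1]. We have
$$\mathrm{TLB}_p\le Q_p\le E_p\le2d_{\mathcal N,p}.$$

**Remark 1** (Connection with Lipschitz stability). Let $\iota$ be an invariant computed from $\Lambda^{\rm out}$ and $\Lambda^{\rm in}$, with values in any pseudometric space $(\mathcal I,d_{\mathcal I})$. If $\iota$ is $C$-Lipschitz with respect to $d_{\mathcal N,p}$, then the lower bound $\frac2C\,d_{\mathcal I}(\iota(X),\iota(Y))$ is at most $Q_p(X,Y)$.

### 2.2. Networks from kernels

It is convenient to let an edge carry a distribution of weights, as in [LS10].

**Definition 2.** A *kernel* on a Polish probability space $(Z,\mu)$ is a Borel map $K:Z^2\to\operatorname{Prob}(I)$, where $I$ is a compact interval. Its *marginals* are
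$$K^{\rm out}(z):=\int K(z,z')\,d\mu(z'),\qquad K^{\rm in}(z'):=\int K(z,z')\,d\mu(z).$$
The network $[K]$ has node set $Z\times\mathbb R/\mathbb Z$, the product measure, and weights
$$\omega\big((z,s),(z',s')\big):=q_{K(z,z')}(s+s'),$$
where $s+s'$ is represented in $(0,1]$.

The weight function is Borel because $q_\rho(s)\le t$ exactly when $s\le F_\rho(t)$. If $K$ is symmetric, then so is $[K]$.

**Lemma 2** (Realization). *The local distributions of $[K]$ at $(z,s)$ are $K^{\rm out}(z)$ and $K^{\rm in}(z)$. For kernels $K,K'$ on the same space,*
$$2d_{\mathcal N,p}([K],[K'])\le\|W_p(K,K')\|_{L^p(\mu\otimes\mu)}.$$

*Proof.* If one of $s,s'$ is fixed and the other is uniform, then $s+s'$ is uniform. This gives the first statement. For the second, use the diagonal coupling and the quantile formula for $W_p$. ∎

We can already see that a single direction leaves no room for improvement.

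**Proposition 3** (Optimality in one direction). *Let $p\in[1,\infty]$. A lower bound $L\le2d_{\mathcal N,p}$ on $\mathcal N\times\mathcal N$ that depends only on $\Lambda^{\rm out}$ satisfies $L\le\mathrm{TLB}_p^{\rm out}$.*

*Proof.* Given a coupling $\pi$, consider on $(X\times Y,\pi)$ the kernels $K((x,y),\cdot):=\lambda_X^{\rm out}(x)$ and $K'((x,y),\cdot):=\lambda_Y^{\rm out}(y)$. By Lemma 2, $L(X,Y)=L([K],[K'])$, and this is at most the cost of $\pi$ in (TLB). ∎

To handle both directions, take two couplings $\pi,\pi'\in\mathscr C(\mu_X,\mu_Y)$. Let $Z:=(X\times Y)^2$ and $\mu:=\pi\otimes\pi'$. For $z=(x,y,\bar x,\bar y)$ and $z'=(x',y',\bar x',\bar y')$, define the *aligned kernels*
$$K_0(z,z'):=\delta_{\omega_X(x,\bar x')},\qquad K_1(z,z'):=\delta_{\omega_Y(y,\bar y')}.\tag{1}$$
Then $K_0^{\rm out}(z)=\lambda_X^{\rm out}(x)$ and $K_0^{\rm in}(z)=\lambda_X^{\rm in}(\bar x)$, and likewise for $K_1$. Thus $[K_0]\sim X$ and $[K_1]\sim Y$. The outgoing marginals are paired according to $\pi$, and the incoming ones according to $\pi'$.

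If $X,Y$ are symmetric and $\pi=\pi'$, we instead take $(Z,\mu):=(X\times Y,\pi)$ and read (1) with $\bar x=x$, $\bar y=y$. The aligned kernels are then symmetric.

### 2.3. Chains of networks

The next lemma gives our upper bounds on $Q_p$. We set aside a small part of each edge distribution and change it from $R_0$ to $R_1$. We then pass to an equivalent network in which this part is $R_0$ again, while the remainder has moved slightly from $K_0$ toward $K_1$.

**Lemma 4** (Chain estimate). *Let $p<\infty$, and let $L$ be a stable local lower bound of order $p$. Let $K_0,K_1,R_0,R_1$ be kernels on $(Z,\mu)$, supported in a common interval of length $\ell$. Suppose that $M>0$ and that $M(R_1-R_0)$ has the same two marginals as $K_1-K_0$. Then, for every integer $n\ge1$,*
$$L([K_0],[K_1])\le\Big(\frac{M}{n+M}\Big)^{1/p}\Big(2\ell+n\,\|W_p(R_0,R_1)\|_{L^p(\mu\otimes\mu)}\Big).$$
*If the four kernels are symmetric, it suffices that $L$ satisfy Definition 1 on symmetric networks.*

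*Proof.* Put $\delta:=M/(n+M)$. For $0\le j\le n$ and $i\in\{0,1\}$, let
$$G_{j,i}:=(1-\delta)\Big(\big(1-\tfrac jn\big)K_0+\tfrac jnK_1\Big)+\delta R_i.$$
The difference
$$G_{j+1,0}-G_{j,1}=\frac{(K_1-K_0)-M(R_1-R_0)}{n+M}$$
has zero marginals. Hence $[G_{j,1}]\sim[G_{j+1,0}]$, and $L$ vanishes on this pair.

By convexity, $W_p^p(G_{j,0},G_{j,1})\le\delta W_p^p(R_0,R_1)$ pointwise. Similarly, $W_p^p(K_0,G_{0,0})$ and $W_p^p(G_{n,0},K_1)$ are at most $\delta\ell^p$. Now apply Lemma 2 and the triangle inequality along
$$K_0,\ G_{0,0},\ G_{0,1},\ G_{1,0},\ \dots,\ G_{n-1,1},\ G_{n,0},\ K_1.$$
Every kernel in this list is symmetric if the original four are. ∎

## 3. Stable invariants and lower bounds

### 3.1. The optimal stable bound for $p=1$

For a coupling $\pi$ and a threshold $t\in\mathbb R$, define
$$D^{\rm out}_\pi(t):=\int\big|F_{\lambda_X^{\rm out}(x)}(t)-F_{\lambda_Y^{\rm out}(y)}(t)\big|\,d\pi(x,y),$$
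and define $D^{\rm in}_\pi(t)$ in the same way. Then $\mathrm{TLB}_1^{\rm out}=\inf_\pi\int D^{\rm out}_\pi(t)\,dt$.

**Theorem 5** (Formula for $Q_1$). *For all $X,Y\in\mathcal N$,*
$$Q_1(X,Y)=\inf_{\pi,\pi'\in\mathscr C(\mu_X,\mu_Y)}\int_{\mathbb R}\max\big\{D^{\rm out}_\pi(t),\,D^{\rm in}_{\pi'}(t)\big\}\,dt.\tag{2}$$
*In particular, $\mathrm{TLB}_1\le Q_1\le2\,\mathrm{TLB}_1$, and $Q_1=\mathrm{TLB}_1$ on symmetric networks. Moreover, $\mathrm{TLB}_1$ is the largest stable local lower bound of order $1$ on symmetric networks, even among bounds that are only required to hold on that class.*

**Remark 6** (Computation). Suppose $X$ and $Y$ have $n$ and $n'$ nodes, with $k$ distinct weights between them. The integrand of (2) is constant between consecutive weights. Introducing one variable for each of these intervals turns (2) into a linear program in $2nn'+k-1$ variables.

**Example 7** (The factor $2$ occurs). Give $Z=\{0,1\}$ the uniform measure. Let $K(z,z'):=\frac12(\delta_z+\delta_{2+z'})$, and let $K'$ be constant, equal to the uniform distribution on $\{0,1,2,3\}$. For every coupling of $[K]$ and $[K']$, we have $D^{\rm out}=\frac14\mathbf 1_{[0,1)}$ and $D^{\rm in}=\frac14\mathbf 1_{[2,3)}$. Thus $\mathrm{TLB}_1=\frac14$ and $Q_1=\frac12$.

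*Proof of Theorem 5.* Denote the right side of (2) by $S(X,Y)$. It is a pseudometric: for the triangle inequality, glue the outgoing couplings and the incoming couplings separately. It vanishes when $X\sim Y$, so it depends only on the $\sim$-classes. For any coupling $\pi$, both $D_\pi^{\rm out}(t)$ and $D_\pi^{\rm in}(t)$ are at most
$$\int\big|\mathbf 1_{\{\omega_X\le t\}}-\mathbf 1_{\{\omega_Y\le t\}}\big|\,d(\pi\otimes\pi),$$
and the integral of this over $t$ is $\operatorname{dis}_1(\pi)$. Therefore $S$ is a stable local lower bound.

Conversely, let $L$ be any stable local lower bound. Fix $\pi,\pi'$, and let $K_0,K_1$ be the aligned kernels. Let $[\alpha,\beta]$ contain all the weights. Put
$$a(z,t):=F_{K_1^{\rm out}(z)-K_0^{\rm out}(z)}(t),\qquad b(z',t):=F_{K_1^{\rm in}(z')-K_0^{\rm in}(z')}(t).$$
We suppress $t$ in what follows. Let $A_\pm:=\int a^\pm\,d\mu$ and $B_\pm:=\int b^\pm\,d\mu$. By Fubini's theorem $\int a\,d\mu=\int b\,d\mu$, so
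$$e:=A_+-B_+=A_--B_-.$$
Fix $\eta>0$ and set
$$C_\pm:=\max\{A_\pm,B_\pm\}+\eta=A_\pm+e^-+\eta=B_\pm+e^++\eta.$$
Define
$$h(z,z'):=\frac{(a^+(z)+e^-+\eta)(b^+(z')+e^++\eta)}{C_+}-\frac{(a^-(z)+e^-+\eta)(b^-(z')+e^++\eta)}{C_-}.$$
In each fraction, both factors of the numerator integrate to the denominator. Consequently,
$$\int h(z,z')\,d\mu(z')=a(z),\qquad\int h(z,z')\,d\mu(z)=b(z'),\tag{3}$$
$$\iint|h|\,d\mu\,d\mu\le C_++C_-=\max\{D^{\rm out}_\pi(t),D^{\rm in}_{\pi'}(t)\}+2\eta.\tag{4}$$
Also $h=0$ when $t\notin[\alpha,\beta)$, since $a=b=0$ there.

We next realize $h$ by kernels. As functions of $t$, the quantities $a^\pm,b^\pm,A_\pm,B_\pm$ are right-continuous, take values in $[0,1]$, and have total variation at most $2$. Since $C_\pm\ge\eta$, the function $h$ is a Lipschitz function of these quantities. So $h$ is right-continuous in $t$, with total variation at most some $M=M(\eta)$ that does not depend on $z,z'$.

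It follows that $h=F_{\sigma(z,z')}$ for a signed measure $\sigma(z,z')$ on $[\alpha,\beta]$ of total mass zero. The Jordan parts $\sigma^\pm$ are Borel in $(z,z')$, because variations can be computed over rational partitions. Let $m(z,z')\le M$ be their common mass, and put
$$R_1:=\frac{\sigma^++(M-m)\delta_\alpha}{M},\qquad R_0:=\frac{\sigma^-+(M-m)\delta_\alpha}{M}.$$
By (3), $M(R_1-R_0)=\sigma$ has the marginals of $K_1-K_0$. Moreover, $M\,W_1(R_0,R_1)=\int|h|\,dt$. Letting $n\to\infty$ in Lemma 4 and using (4), we obtain
$$L(X,Y)\le\int_{\mathbb R}\max\{D^{\rm out}_\pi(t),D^{\rm in}_{\pi'}(t)\}\,dt+2\eta(\beta-\alpha).$$
Let $\eta\to0$ and take the infimum over $\pi,\pi'$. This proves (2). Bounding the maximum by the sum gives $Q_1\le2\,\mathrm{TLB}_1$.

If $X,Y$ are symmetric, take $\pi'=\pi$ and the symmetric aligned kernels. Then $a=b$ and $e=0$, so $h$, $R_0$ and $R_1$ are symmetric. The last statement of Lemma 4 gives $L(X,Y)\le\int D^{\rm out}_\pi(t)\,dt$ for every $\pi$, which proves the remaining assertions. ∎

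### 3.2. The sharp exponent for $p>1$

**Theorem 8** (Sharp order of $Q_p$). *Let $p\in[1,\infty]$ and $0<\varepsilon\le1$. With $X,Y$ ranging over networks with weights in $[0,1]$,*
$$\tfrac1{16}\,\varepsilon^{1/p}\le\sup\{Q_p(X,Y):\mathrm{TLB}_p(X,Y)\le\varepsilon\}\le9\,\varepsilon^{1/p}.$$
*Here $\varepsilon^{1/\infty}=1$. The lower estimate holds already for symmetric networks with $\mathrm{TLB}_\infty\le\varepsilon$.*

For the lower estimate we adapt an idea of Hammer and Simeone [HS81]. They showed that the degree sequence of a graph determines how many edges must be changed to split its vertices into a clique and an independent set.

Fix $p<\infty$. Let $u(t):=\min\{1,\max\{0,t\}\}$, and put
$$\varphi:=\frac{u^p}{u^p+(1-u)^p},\qquad r_X^{\rm out}(x):=\int\varphi\,d\lambda_X^{\rm out}(x),\qquad r_X^{\rm in}(x):=\int\varphi\,d\lambda_X^{\rm in}(x).$$
Write $\operatorname{dev}(r):=\min_{m\in\mathbb R}\int|r-m|\,d\mu_X$ for the mean deviation of $r$ from a median. Define the *split invariant* by
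$$\operatorname{split}_p(X):=\Big(\tfrac14-\tfrac12\operatorname{dev}(r_X^{\rm out})-\tfrac12\operatorname{dev}(r_X^{\rm in})\Big)^{1/p}.\tag{Sp}$$
It depends only on $\Lambda^{\rm out}$ and $\Lambda^{\rm in}$. On a finite network it requires one pass over the weights and two medians.

**Lemma 9** (Stability of the split invariant). *The quantity in parentheses in* (Sp) *is nonnegative, and*
$$\tfrac14\,|\operatorname{split}_p(X)-\operatorname{split}_p(Y)|\le Q_p(X,Y)\qquad\text{for all }X,Y\in\mathcal N.$$

*Proof.* For Borel functions $f,g:X\to[0,1]$ of mean $\frac12$, set
$$\Phi_{f,g}(\omega):=\iint\Big[f(x)g(x')\big(1-\varphi(\omega(x,x'))\big)+(1-f(x))(1-g(x'))\,\varphi(\omega(x,x'))\Big]\,d\mu_X\,d\mu_X.$$
This is nonnegative, and expanding gives
$$\Phi_{f,g}(\omega_X)=\tfrac14-\int\big(f-\tfrac12\big)r_X^{\rm out}\,d\mu_X-\int\big(g-\tfrac12\big)r_X^{\rm in}\,d\mu_X.$$
If $m$ is a median of $r$, then $\int(f-\frac12)r=\int(f-\frac12)(r-m)\le\frac12\operatorname{dev}(r)$. Equality holds when $f$ is $1$ on $\{r>m\}$, $0$ on $\{r<m\}$, and a suitable constant on $\{r=m\}$. Hence
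$$\operatorname{split}_p(X)^p=\min_{f,g}\Phi_{f,g}(\omega_X).\tag{5}$$

Let $\nu:=(u^p+(1-u)^p)^{1/p}\ge\max\{u,1-u\}$. The derivative of $\varphi^{1/p}=u/\nu$ with respect to $u$ is $(1-u)^{p-1}/\nu^{p+1}\le\nu^{-2}\le4$. Thus $\varphi^{1/p}$ is $4$-Lipschitz on $\mathbb R$, and by symmetry so is $(1-\varphi)^{1/p}$.

Given a coupling $\pi$, pull $\omega_X$ and $\omega_Y$ back to $(X\times Y,\pi)$. This leaves both split invariants unchanged. For fixed $f,g$ on this space, Minkowski's inequality and $fg+(1-f)(1-g)\le1$ give
$$\big|\Phi_{f,g}(\omega_X)^{1/p}-\Phi_{f,g}(\omega_Y)^{1/p}\big|\le4\operatorname{dis}_p(\pi).$$
By (5), $\frac14|\operatorname{split}_p(X)-\operatorname{split}_p(Y)|$ is therefore a stable local lower bound. ∎

*Proof of Theorem 8.* We begin with the lower estimate. Give $Z=\{0,1\}$ the uniform measure, and let $\mathscr L$ be Lebesgue measure on $[0,1]$. For $\tau\in[0,1]$, consider the symmetric kernel
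$$P_\tau:=\begin{pmatrix}(1-\tau)\delta_0+\tau\delta_1&\mathscr L\\ \mathscr L&\delta_1\end{pmatrix}.$$
Let $X:=[P_0]$ and $Y:=[P_\varepsilon]$. The marginal of $P_\tau$ at $1$ does not depend on $\tau$. Its marginal at $0$ has quantile function $s\mapsto u(2s-1+\tau)$. Hence $\mathrm{TLB}_p(X,Y)\le\mathrm{TLB}_\infty(X,Y)\le\varepsilon$.

Suppose $p<\infty$. Since $\varphi(t)+\varphi(1-t)=1$, we have $\int\varphi\,d\mathscr L=\frac12$. On $[P_\tau]$, the function $r^{\rm out}=r^{\rm in}$ therefore takes the values $\frac14+\frac\tau2$ and $\frac34$, each with probability $\frac12$. Its mean deviation is $(1-\tau)/4$, so $\operatorname{split}_p([P_\tau])=(\tau/4)^{1/p}$. Lemma 9 yields
$$Q_p(X,Y)\ge\tfrac14(\varepsilon/4)^{1/p}\ge\tfrac1{16}\varepsilon^{1/p}.$$
A lower bound of finite order is also one of order $\infty$. Letting $p\to\infty$ gives $Q_\infty(X,Y)\ge\frac14$.

The upper estimate is immediate for $p=\infty$, since $2d_{\mathcal N,\infty}\le1$. Let $p<\infty$, suppose $\mathrm{TLB}_p(X,Y)\le\varepsilon$, and fix $\varepsilon'>\varepsilon$. Form the aligned kernels from outgoing and incoming couplings of cost at most $\varepsilon'$. Put $\gamma_i:=\iint K_i\,d\mu\,d\mu$ and
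$$R_i(z,z'):=\tfrac13\big(K_i^{\rm out}(z)+K_i^{\rm in}(z')+\gamma_{1-i}\big),\qquad i=0,1.$$
Then $3(R_1-R_0)$ has the marginals of $K_1-K_0$. Convexity gives first $W_p(\gamma_0,\gamma_1)\le\varepsilon'$, and then $\|W_p(R_0,R_1)\|_{L^p}\le\varepsilon'$. Apply Lemma 4 with $M=3$, $\ell=1$ and $n=\lfloor1/\varepsilon\rfloor$, and let $\varepsilon'\downarrow\varepsilon$. We get
$$Q_p(X,Y)\le3(3\varepsilon)^{1/p}\le9\varepsilon^{1/p}.\qquad∎$$

**Remark 10** (Metric measure spaces). For $1<p<\infty$, the ratio $Q_p/\mathrm{TLB}_p$ is also unbounded on finite mm-spaces. Add $1$ to the weights of $[P_0]$ and $[P_\varepsilon]$, which changes neither bound. Approximate them in $L^p$ by symmetric $[1,2]$-valued step functions on a fine uniform partition, and set the diagonal cells to zero. The resulting finite networks are metric spaces. Both bounds are continuous under this approximation, since they are pseudometrics dominated by $2d_{\mathcal N,p}$.

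## 4. Lower bounds without the triangle inequality

Certifying that two networks are far apart does not require a pseudometric. We now turn to the best possible certificate, $E_p$.

**Theorem 11** (Two weights and three weights). *Let $1\le p<\infty$.*

1. *If $X$ and $Y$ have weights in a common two-element set, then $E_p(X,Y)\le3^{1/p}\,\mathrm{TLB}_p(X,Y)$.*
2. *For every $N\ge78$, there are symmetric networks $X,Y$ on the same $N$ nodes, with uniform measure and weights in $\{0,1,2\}$, that do not depend on $p$ and have the following properties. Their local distributions agree at all but nine nodes. At each of those nine, they differ by moving one mass $1/N$. Moreover,*
$$\mathrm{TLB}_p(X,Y)\le2\,(9/N^2)^{1/p},\qquad E_p(X,Y)\ge2\cdot10^{-5}.$$

The order $N^{-2/p}$ in the second part is the smallest possible. For uniform $N$-node networks with integer weights, optimal couplings in (TLB) can be taken to be bijections, so $N^2\,\mathrm{TLB}_p^p$ is an integer. If this integer is zero, then so is $E_p$.

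### 4.1. Networks with two weights

The following lemma uses Ryser's interchanges [Rys57]. Its counting step is a bipartite relative of the fact that a finite poset has a directed cut containing half of its comparable pairs. By *line sums* we mean row and column sums.

**Lemma 12.** *Let $A,B$ be $n\times n$ matrices of zeros and ones, and let $\Sigma$ be the $\ell^1$ distance between their vectors of $2n$ line sums. There are matrices $A',B'$ of zeros and ones, with the line sums of $A,B$ respectively, that differ in at most $3\Sigma/2$ entries.*

*Proof.* Choose $A',B'$ with these line sums and with as few differing entries as possible. Regard each matrix as an orientation of the complete bipartite graph on rows and columns, where an entry $1$ points from its row to its column. Reversing a directed cycle preserves the line sums.

Let $\Gamma$ consist of the arcs of $A'$ that are reversed in $B'$. Let $\Delta(v)$ be the outdegree minus the indegree of $v$ in $\Gamma$, so that $\sum_v|\Delta(v)|=\Sigma$. By minimality, $\Gamma$ is acyclic. We claim that it also has the following property:

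$(*)$ If $v_0\to v_1\to v_2\to v_3$ is a path in $\Gamma$, then $v_0\to v_3$ is an arc of $\Gamma$.

Indeed, if $A'$ contained $v_3\to v_0$, reversing the resulting four-cycle would remove three differences and create at most one. So $A'$ contains $v_0\to v_3$. The same argument for the reversed path shows that $B'$ contains $v_3\to v_0$.

We show by induction on the number of arcs that any acyclic digraph satisfying $(*)$ has at most $\frac32\sum_v|\Delta(v)|$ arcs. Suppose there is an arc, and take a longest path $v_0\to\dots\to v_k$. It starts at a source and ends at a sink, so $\Delta(v_0)>0>\Delta(v_k)$.

By $(*)$, every out-neighbor of $v_{i+2}$ is an out-neighbor of $v_i$, and every in-neighbor of $v_i$ is an in-neighbor of $v_{i+2}$. The vertex $v_{i+1}$ makes both inclusions strict. Hence $\Delta(v_i)>\Delta(v_{i+2})$, and $\Delta$ cannot vanish at three consecutive vertices of the path.

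It follows that some subpath with at most three arcs leads from a vertex with $\Delta>0$ to one with $\Delta<0$. Deleting its arcs lowers $\sum_v|\Delta(v)|$ by $2$. Property $(*)$ survives: if a deleted arc joined the ends of a three-arc path, substituting that path would lengthen our longest path. This completes the induction. ∎

*Proof of Theorem 11, part 1.* After an affine change we may assume that the weights are $0$ and $1$. Write $\operatorname{Ber}(s):=(1-s)\delta_0+s\delta_1$, so that $W_p^p(\operatorname{Ber}(s),\operatorname{Ber}(s'))=|s-s'|$.

Fix $\varepsilon>\mathrm{TLB}_p(X,Y)$, and form the aligned kernels from couplings of cost at most $\varepsilon$. Pull them back along a measure-preserving map $[0,1]\to Z$. They become $\delta_{u_0},\delta_{u_1}$ for functions $u_0,u_1:[0,1]^2\to\{0,1\}$. The row integrals of $u_0$ and $u_1$ differ by at most $\varepsilon^p$ in $L^1$, and so do their column integrals.

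Approximate $u_0,u_1$ in $L^1$ by $\{0,1\}$-valued step functions on uniform grids. Apply Lemma 12 to each pair, and pass to weak $L^2$ limits along a subsequence. We obtain $v_0,v_1:[0,1]^2\to[0,1]$ with the row and column integrals of $u_0,u_1$. By weak lower semicontinuity, $\|v_0-v_1\|_{L^1}\le3\varepsilon^p$. Lemma 2 now shows that $[\operatorname{Ber}(v_0)]\sim X$, that $[\operatorname{Ber}(v_1)]\sim Y$, and hence that $E_p(X,Y)^p\le3\varepsilon^p$. ∎

### 4.2. Additive networks

To bound $E_p$ from below, we must control every network with the given local distributions. We use a version of the additivity criterion of [FLRS91].

**Definition 3.** A finite network $X$ with weights in $\{0,1,2\}$ is *additive* if there is a function $f:X\times\{0,1,2\}\to\mathbb R$ such that, for all $x,x'\in X$, the weight $\omega_X(x,x')$ is the unique maximizer of $c\mapsto f(x,c)+f(x',c)$.

**Lemma 13** (Rigidity). *If $X$ is additive and $X'\sim X$, then there are $\pi,\pi'\in\mathscr C(\mu_X,\mu_{X'})$ such that $\omega_X=\omega_{X'}$ almost everywhere with respect to $\pi\otimes\pi'$.*

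*Proof.* Let $\pi$ match the outgoing local distributions, and let $\pi'$ match the incoming ones. Almost all weights of $X'$ lie in $\{0,1,2\}$. Consider
$$\iint\big(f(x,c)+f(x',c)\big)\,d\pi(x,\xi)\,d\pi'(x',\xi'),$$
once with $c=\omega_X(x,x')$ and once with $c=\omega_{X'}(\xi,\xi')$. The first summand has the same integral in both cases, by the choice of $\pi$. So does the second, by the choice of $\pi'$. Since $\omega_X(x,x')$ is the unique pointwise maximizer, the two choices of $c$ agree almost everywhere. ∎

Our examples have the following form. Identify the weights $0,1,2$ with the elements of $\mathbb Z/3$, and fix $H\ge1$.

**Definition 4.** A *height network* is a finite symmetric network with uniform measure and two kinds of nodes. The *columns* are the pairs $(c,i)$ with $c\in\mathbb Z/3$ and $1\le i\le H$. Each remaining node is a *row*, and has a *height* $h=(h_0,h_1,h_2)\in\{0,\dots,H\}^3$. The weights are:

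- $0$ between rows and $1$ between columns, including on the diagonal;
- $c+1$ between a row of height $h$ and the column $(c,i)$, if $i\le h_c$;
- $c$ between such a row and such a column, if $i>h_c$.

A row of height $h$ is joined by weight $c$ to exactly
$$H+h_{c-1}-h_c\tag{6}$$
columns. So adding a multiple of $(1,1,1)$ to its height does not change its local distribution. For a fixed number of rows, the local distribution of the column $(c,i)$ is determined by the number of rows with $h_c\ge i$.

**Lemma 14** (A criterion for additivity). *A height network is additive if there are real numbers $\theta_1<\dots<\theta_H$ such that, with $\theta_0:=-\infty$ and $\theta_{H+1}:=+\infty$, every row satisfies*
$$\sum_c\theta_{h_c}<0<\sum_c\theta_{h_c+1}.\tag{7}$$

*Proof.* For each row $r$, condition (7) lets us choose numbers $t_c\in(\theta_{h_c},\theta_{h_c+1})$ with sum zero. We can therefore define $f(r,\cdot)$ so that $f(r,c+1)-f(r,c)=t_c$ for all $c\in\mathbb Z/3$. For a column $y=(c,i)$, put
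$$f(y,c):=0,\qquad f(y,c+1):=-\theta_i,\qquad f(y,c+2):=-B.$$
For large $B$, the unique maximizer of $f(r,\cdot)+f(y,\cdot)$ is $c+1$ if $t_c>\theta_i$, and $c$ if $t_c<\theta_i$. These two cases are exactly $i\le h_c$ and $i>h_c$.

Now add $(B',-B',0)$ to $f(r,\cdot)$ for every row, and subtract it from $f(y,\cdot)$ for every column. The sums for a row and a column do not change. For large $B'$, the unique maximizer is $0$ for two rows and $1$ for two columns. ∎

### 4.3. Networks with three weights

We pass from $X$ to $Y$ by moving rows in the directions $\pm(1,1,1)$, which preserves their local distributions. A large group of rows moves up. Its effect on the columns is canceled by a second group moving down. This disturbs other columns, but only half as much, and we repeat until nine counts remain. The halving comes from triples of the form $(t,t,-2t)$, which also occur in the study of joint mixes of distributions without a mean [PRWW19]. We halve the number of rows and the length of their moves alternately, so that the first group makes up a constant fraction of the network.

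*Proof of Theorem 11, part 2.* Choose $m\ge0$ with $78\cdot2^m\le N<156\cdot2^m$, and let $J:=2m+1$. For $0\le j\le J$, put
$$s_j:=2^{m-\lfloor j/2\rfloor},\qquad w_j:=2^{m+1-\lceil j/2\rceil}.$$
Then $w_js_j=2^{J-j}$ and $w_J=s_J=1$, and $w_j$ is even for $j<J$.

**The blocks.** For $v\in\{1,2,-3\}$ and $0\le j\le J$, we use a block $I_{v,j}$ of $s_j$ consecutive integers, with *label* $(-2)^jv$. The labels are distinct nonzero integers. Arrange the blocks in increasing order of label, so that they partition $\{1,\dots,H\}$, where $H:=3\sum_js_j<12\cdot2^m$. Write
$$I_{v,j}=\{b_{v,j}+1,\dots,b_{v,j}+s_j\}.$$

**The rows.** A row of *level* $j$ has a *low height* and a *high height*, the latter obtained by adding $s_j(1,1,1)$. The low heights are as follows.

- At level $0$, take $w_0$ copies of each of the three cyclic shifts of $(b_{1,0},\,b_{2,0},\,b_{-3,0})$.
- At level $j\in\{1,\dots,J\}$, for each $v$ and each integer $0\le k<s_{j-1}/s_j$, take $w_{j-1}/2$ copies of each of the three cyclic shifts of
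$$(b_{v,j-1}+ks_j,\ \ b_{v,j-1}+ks_j,\ \ b_{v,j}).$$

In $X$, rows of even level are low and rows of odd level are high. In $Y$, the choices are reversed.

There are $3w_0$ rows of level $0$ and $9w_j$ rows of each level $j\ge1$, so fewer than $42\cdot2^m$ in all. With the $3H$ columns, this makes fewer than $78\cdot2^m$ nodes. Bring the total to $N$ by adding *fixed rows* of height $(a,a,a)$ to both networks, where $a$ is the total length of the blocks with negative label.

Say that a row *crosses* the column $(c,i)$ if $i$ is greater than the $c$th coordinate of its low height and at most that of its high height. In each coordinate, the indices crossed by a row lie in a single block. The labels of these three blocks sum to zero, because
$$1+2-3=0\qquad\text{and}\qquad2(-2)^{j-1}v+(-2)^jv=0.$$

**The local distributions.** By (6), every row has the same local distribution in $X$ and $Y$. Consider a column $(c,i)$ with $i\in I_{v,j}$. It is crossed by exactly $w_j$ rows of level $j$. This is clear for $j=0$, and for $j\ge1$ the number is $(s_{j-1}/s_j)\,w_{j-1}/2=w_j$.

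If $j<J$, the column is also crossed by exactly $w_j$ rows of level $j+1$: there is one choice of $k$, with two cyclic shifts and $w_j/2$ copies of each. No other row crosses it. Rows of consecutive levels move in opposite directions, so its local distribution is unchanged.

There remain nine columns with $j=J$, each crossed by one row. The diagonal coupling therefore gives $\mathrm{TLB}_p(X,Y)^p\le9\cdot2^p/N^2$.

**Additivity.** Consider either network. Put $\epsilon_j:=1$ if its rows of level $j$ are low, and $\epsilon_j:=-1$ if they are high. For $i\in I_{v,j}$, define
$$\theta_i:=(-2)^jv+\eta\Big(\epsilon_j4^{j+1}+\frac{i-b_{v,j}}{s_j}\Big).$$
Choose $\eta>0$ so small that each $\theta_i$ is within $\frac14$ of the label of its block. Then $\theta_i$ is strictly increasing in $i$. The fixed rows satisfy (7), since $\theta_a<0<\theta_{a+1}$.

Take a row of level $j$, and let $i_0,i_1,i_2$ be any indices in its three blocks. The labels cancel, and so
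$$\frac{\epsilon_j}{\eta}\sum_c\theta_{i_c}\ \ge\ \begin{cases}12-3,&j=0,\\ 4^{j+1}-2\cdot4^j-3,&j\ge1.\end{cases}\tag{8}$$
The right side is positive in both cases.

If the row is low, the indices $h_c+1$ lie in its three blocks, and (8) gives the right inequality of (7). Each $\theta_{h_c}$ is at most the corresponding label plus $\frac14$. In a coordinate whose block is some $I_{v,j}$, the index $h_c$ precedes the block, so $\theta_{h_c}$ is at most the label minus $\frac34$. Hence $\sum_c\theta_{h_c}\le-\frac14$, which is the left inequality.

If the row is high, the indices $h_c$ lie in its three blocks, and (8) gives the left inequality. At least one index $h_c+1$ lies beyond its block, and the same estimate gives $\sum_c\theta_{h_c+1}\ge\frac14$. By Lemma 14, both $X$ and $Y$ are additive.

**Two recognizable groups of nodes.** Let $U$ be the set of $w_0=2^{m+1}$ rows with low height $(b_{1,0},b_{2,0},b_{-3,0})$. Let $V$ be the set of $s_0=2^m$ columns $(0,i)$ with $i\in I_{1,0}$. Then
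$$\omega_X=0\quad\text{and}\quad\omega_Y=1\qquad\text{on }U\times V.\tag{9}$$
Call two nodes of $Y$ *separated* if, for some weight, their numbers of edges of that weight differ by at least $2^m$. We claim that each node of $U$ is separated from every node outside $U$, and likewise for $V$.

A row has at most $2H$ edges of weight $1$, and a column has at least $3H$. So rows are separated from columns.

For a row in $U$, the three differences $h_{c-1}-h_c$ have absolute value at least $s_0$, since its coordinates are the right ends of distinct blocks of length $s_0$. These differences sum to zero. Their signs are therefore not all equal, and a nontrivial cyclic shift changes some sign. For a fixed row or a row of positive level, one of the differences is zero. By (6), the claim holds for $U$.

In $Y$, there are $w_0$ rows of level $0$ with $h_0=b_{1,0}+s_0$. Since $s_1=s_0$, there are also $w_0$ rows of level $1$ with $h_0=b_{1,0}$. Counting edges of weight $1$ thus separates $V$ from every other column $(0,i)$. The same rows show that a column in $V$ has at least $w_0$ edges of weight $0$, and at least $3H+w_0$ of weight $1$. A column $(1,i)$ has no edges of weight $0$, and a column $(2,i)$ has exactly $3H$ of weight $1$. This proves the claim for $V$.

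**The lower bound.** Put $\kappa:=2^m/N>1/156$. For arbitrary $\pi,\pi'\in\mathscr C(\mu_X,\mu_Y)$, let
$$\zeta:=(\pi\otimes\pi')\{\omega_X(x,x')\ne\omega_Y(y,y')\}.$$
The nodes of $U\cup V$ have the same local distributions in $X$ and $Y$. If $x\in U$ and $y\notin U$, separation therefore forces $\omega_X(x,\cdot)$ and $\omega_Y(y,\cdot)$ to differ with $\pi'$-probability at least $\kappa$. Hence $\pi(U\times U^c)\le\zeta/\kappa$, and in the same way $\pi'(V\times V^c)\le\zeta/\kappa$. If $\zeta\le\kappa^2/2$, then (9) gives
$$\zeta\ge\pi(U\times U)\,\pi'(V\times V)\ge\big(2\kappa-\tfrac\kappa2\big)\big(\kappa-\tfrac\kappa2\big)=\tfrac34\kappa^2,$$
a contradiction. Thus, for every pair of couplings,
$$\|\omega_X-\omega_Y\|_{L^1(\pi\otimes\pi')}\ge\zeta>\kappa^2/2>2\cdot10^{-5}.\tag{10}$$

Finally, let $X'\sim X$, $Y'\sim Y$ and $\nu\in\mathscr C(\mu_{X'},\mu_{Y'})$. Apply Lemma 13 to $(X,X')$ and to $(Y,Y')$. Glue the two outgoing couplings to $\nu$, and do the same with the two incoming couplings. This gives two measures on $X\times X'\times Y'\times Y$. Under their product, $\omega_X=\omega_{X'}$ and $\omega_Y=\omega_{Y'}$ almost surely. If $\pi,\pi'$ are their projections to $X\times Y$, then
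$$\operatorname{dis}_p(\nu)\ge\operatorname{dis}_1(\nu)=\|\omega_X-\omega_Y\|_{L^1(\pi\otimes\pi')}.$$
By (10), $E_p(X,Y)\ge2\cdot10^{-5}$. ∎

**Corollary 15** (Finite metric spaces). *For every $N\ge10^6$, there are two metrics on $N$ points, with nonzero distances in $\{2,3,4\}$, such that the following hold for the uniform measure.*

1. *The two multisets of distances from a point agree at all but nine points, where they differ in one element.*
2. *Each space is determined by $\Lambda^{\rm out}$ among all fully supported mm-spaces, up to measure-preserving isometry.*
3. *The two spaces satisfy $2d_{\mathcal N,p}\ge10^{-5}$ for every $p\in[1,\infty]$.*

*Proof.* Take $X,Y$ from the preceding proof. Define the distance between distinct nodes to be $2+\omega_X$ in the first space and $2+\omega_Y$ in the second. The triangle inequality holds because $4\le2+2$. The first statement follows because $\omega_X$ and $\omega_Y$ agree on the diagonal. Each metric is within $3/N$ in $L^1$ of its shifted weight function. By (10), $2d_{\mathcal N,1}\ge2\cdot10^{-5}-6/N$, which gives the third statement.

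For the second, suppose an mm-space has the same invariant as the first space. Almost every point of it has mass $1/N$, since this is the mass that its local distribution gives to $0$. So it is uniform on $N$ points, and we may identify these with the nodes of $X$ so that the multisets of distances match. Write its off-diagonal distances as $2+\omega'$. With $f$ as in Definition 3, the sum
$$\sum_{x\ne x'}\big(f(x,c)+f(x',c)\big)$$
has the same value for $c=\omega'(x,x')$ as for $c=\omega_X(x,x')$. Uniqueness of the maximizers gives $\omega'=\omega_X$ off the diagonal. The same argument applies to the second space. ∎

## 5. Discussion

The third lower bound is optimal when only one direction of a general directed network is recorded. Once both directions are recorded, the outgoing and incoming distributions constrain each other, and these constraints carry information about the GW distance. For stable bounds, the gain is at most a factor of $2$ when $p=1$. For $p>1$ and weights in $[0,1]$, a TLB of $\varepsilon$ can be raised to order $\varepsilon^{1/p}$ and no further. For unrestricted bounds, three weights suffice to raise an arbitrarily small TLB to a constant.

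We do not have a formula for $Q_p$ when $p>1$, and an efficient approximation of $Q_2$ would be of particular interest. Our upper bounds use auxiliary networks that need not be metric spaces, so they do not limit bounds that are only required to hold on mm-spaces. We have not optimized the constants in Theorems 8 and 11, or tested the new bounds on data.
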